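# Lifting Automata Learners to Symbolic Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $MAT^*$ algorithm learns symbolic finite automata (s-FAs) from an arbitrary learner for their predicates, but it is built into one particular learner for finite automata. We ask whether the automaton learner can be a black box too. We present LIFT, an algorithm that combines a predicate learner with a learner for any kind of unambiguous machine over finite alphabets, and learns the symbolic version of that machine. A small symbolic machine may distinguish exponentially many characters, but every character behaves, in all contexts at once, like a linear combination of $r$ fixed ones, where $r$ is at most the number of distinct guards. LIFT runs the predicate learner at most $r$ times and the machine learner at most $r+1$ times, and we prove that both factors are needed. Its hypotheses accept by parity of runs, and it yields polynomial-time learners for symbolic tree automata and, given shortest counterexamples, for symbolic one-counter automata. For $n$-state s-FAs, the same idea gives a learner with deterministic hypotheses and at most $n+rE$ equivalence queries, where $E$ is the number needed for one union of guards. The bound for $MAT^*$ is $O(n|\Delta|E)$, where $|\Delta|\ge r$ counts transitions.

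## 1 Introduction

Since Angluin's algorithm for finite automata [1], learners that use membership and equivalence queries have been found for many richer machines, including tree automata [17,7], weighted automata [4] and one-counter automata [15]. These algorithms enumerate the alphabet, so they do not apply when characters are integers, strings or long bit-vectors. Symbolic machines handle such alphabets by labeling transitions with predicates, called guards.

Argyros and D'Antoni [3] made the learning of symbolic finite automata modular in the alphabet. Their algorithm $MAT^*$ takes any learner $\Lambda$ for predicates and runs an instance of it on each transition. It is not modular in the machine, because it answers the queries of $\Lambda$ from its internal representation of the states. Accordingly, residual, weighted and Mealy automata have each received a separate symbolic learner [6,18,12]. This suggests the following question:

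*If we can learn a kind of machine over finite alphabets, and we can learn its guards, can we learn the symbolic machine without opening either algorithm?*

The obvious approach is to give the machine learner one representative of each class of interchangeable characters, as in alphabet abstraction [10]. This is too expensive, since $\ell$ guards can create $2^\ell$ classes. We show that a linear basis can take the place of the representatives. Fix a word with one hole, and consider the characters that complete it to an accepted word. For an unambiguous machine, these sets span a vector space over $\mathbb F_2$ whose dimension is at most the number of guards. We call this dimension the *alphabet rank* $r$. The language is then determined by $r$ predicates together with its restriction to $r$ characters, and these two parts can be learned by separate algorithms.

The general construction has a price. Its hypotheses are symbolic machines that accept when the number of accepting runs is odd, so they need not be of the same kind as the target. For s-FAs we avoid this price.

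*Contributions.* This paper gives:

- LIFT, a reduction from learning a symbolic machine to learning predicates and learning machines over at most $r$ characters, with both learners used as black boxes (Section 3).
- A bound on its queries, and lower bounds showing that its number of equivalence queries is optimal up to a constant factor (Section 4).
- A polynomial-time lifting theorem for unambiguous machines, which holds under the condition on the algebra that $MAT^*$ needs, and also for BDD and DFA guards (Section 5).
- A learner for minimal s-FAs in which the costs of states and predicates add, and the number of transitions does not appear (Section 6).

## 2 Background

### 2.1 Symbolic Machines

Fix an effective Boolean algebra $\mathcal A$: a nonempty domain $\mathfrak D$ of *characters*, and a set of *predicates* denoting subsets of $\mathfrak D$, with computable Boolean operations and decidable satisfiability. We identify predicates and languages with their characteristic functions. All sums of function values are taken in $\mathbb F_2$. The size of a subset of $\mathfrak D$ is the least size of a predicate denoting it.

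Words may also contain *markers* from a known finite set $\Gamma$ disjoint from $\mathfrak D$. For example, brackets let us write trees as words. For s-FAs, $\Gamma$ is empty.

**Definition 1 (Symbolic language).** Let $\Phi$ be a finite set of predicates, called *guards*, and let $T\subseteq(\Phi\cup\Gamma)^*$ be a set of *templates*. A word $w\in(\mathfrak D\cup\Gamma)^*$ *matches* a template if it arises from the template by replacing each occurrence of a guard with a character that satisfies it. The language $L(\Phi,T)$ consists of the words that match some template. The pair $(\Phi,T)$ is *unambiguous* if no word matches two templates.

A *symbolic machine* is a one-way machine whose input transitions are labeled by guards or markers. It may have a counter, a stack or other storage, but it sees characters only through the guards. Its templates are the label sequences of its accepting runs. If every word has at most one accepting run, the pair is unambiguous. In particular, deterministic machines are covered.

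For finite $\Sigma\subseteq\mathfrak D$, the *restriction* of $L$ is $L_\Sigma=L\cap(\Sigma\cup\Gamma)^*$. Replacing each guard by the characters of $\Sigma$ that satisfy it turns a symbolic machine for $L$ into an ordinary machine of the same kind for $L_\Sigma$.

An *s-FA* is a symbolic finite automaton. We take s-FAs to be deterministic and complete, with parallel transitions merged, so the guards leaving each state partition $\mathfrak D$. We write $\Delta$ for the set of transitions. Following [3], $\mathcal B(\mathcal M)$ is the largest size of a union of guards that leave one state of $\mathcal M$.

### 2.2 Learning Model

A learner for a target $L$ may ask two kinds of queries.

**Membership query.** On input $w$, the teacher returns $\mathcal O(w)=L(w)$.

**Equivalence query.** On a hypothesis $H$, the teacher accepts if $H=L$. Otherwise it returns a *counterexample* $w$ with $H(w)\ne L(w)$.

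Learners are deterministic and finish with an accepted equivalence query. Thus a learner that asks at most $E$ equivalence queries receives at most $E-1$ counterexamples. As usual, bounds may depend on the largest counterexample seen so far, and they must hold at every moment of a run. We write $m$ for the length of the longest counterexample returned by the teacher.

## 3 The LIFT Algorithm

LIFT takes a predicate learner $\Lambda$ and a machine learner $K$. It maintains a small set $\Sigma$ of characters and lets $K$ learn $L_\Sigma$. Meanwhile, instances of $\Lambda$ learn how to express every other character in terms of $\Sigma$. Algorithm 1 shows the main loop, and the rest of this section defines its steps.

**Algorithm 1** LIFT$(\Lambda,K)$

```
start with the empty basis, and start K on Σ = ∅
loop
    G ← the pending hypothesis of K
    submit the lifted model Ĝ; if it is accepted, return it
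    process the counterexample, which does one of the following:
        (a) gives a counterexample to an instance of Λ
        (b) extends the basis, and restarts K on the new Σ
        (c) gives a counterexample to K
```

### 3.1 Sections and Alphabet Rank

A *context* is a pair of words $c=(u,v)$. We write $c[a]$ for $uav$.

**Definition 2.** The *section* of $L$ at $c$ is the function $\sigma_c:\mathfrak D\to\mathbb F_2$ given by $\sigma_c(a)=L(c[a])$. The *alphabet rank* of $L$ is the dimension of the span of its sections.

**Lemma 1.** *If $(\Phi,T)$ is unambiguous, then every section of $L(\Phi,T)$ is a union of pairwise disjoint guards, and the alphabet rank is at most $|\Phi|$. For an s-FA $\mathcal M$, every section has size at most $\mathcal B(\mathcal M)$.*

*Proof.* For $c=(u,v)$, let $\Phi_c$ be the set of guards $\varphi$ for which there is a template $\tau\varphi\tau'\in T$ such that $u$ matches $\tau$ and $v$ matches $\tau'$. Then $\sigma_c$ is the union of $\Phi_c$. If a character $a$ satisfied two members of $\Phi_c$, then $uav$ would match two templates. Hence the union is disjoint, and $\sigma_c=\sum_{\varphi\in\Phi_c}\varphi$ lies in the span of $\Phi$.

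In an s-FA, $\sigma_c$ is the union of the guards that lead from the state reached by $u$ to a state accepting $v$. ∎

*Example 1.* For predicates $\varphi_1,\dots,\varphi_\ell$, let
$$P(\varphi_1,\dots,\varphi_\ell)=\{a_1\cdots a_i \mid 1\le i\le\ell,\ \varphi_i(a_i)=1\}.$$
This language has an s-FA with $2\ell+2$ states. Each section is constant or equal to some $\varphi_i$, so the rank is at most $\ell+1$. If the $\varphi_i$ test different bits of a bit-vector, there are nevertheless $2^\ell$ classes of interchangeable characters. For $\ell=2$, no other character can stand in for $11$, but every context satisfies
$$\sigma_c(11)=\sigma_c(00)+\sigma_c(01)+\sigma_c(10).$$

From now on, $L$ has finite alphabet rank $r$, which is unknown to the algorithm. We assume that $\Lambda$ learns every section of $L$ with at most $M_\Lambda$ membership queries and $E_\Lambda$ equivalence queries.

### 3.2 The Character Basis

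**Definition 3.** A *character basis* consists of contexts $c_1,\dots,c_t$ and characters $b_1,\dots,b_t$ such that the matrix $B$ with entries $B_{ij}=\sigma_{c_i}(b_j)$ is invertible. We put $\Sigma=\{b_1,\dots,b_t\}$.

For each $i$ we run an instance $\Lambda_i$ with target $\sigma_{c_i}$. Its membership query on $a$ is answered by the single query $\mathcal O(c_i[a])$. When it proposes a hypothesis $h_i$, we suspend it until we have a counterexample for it.

For a character $a$, define the column vectors
$$p(a)=(\sigma_{c_i}(a))_{i\le t},\qquad \hat p(a)=(h_i(a))_{i\le t},\qquad x(a)=B^{-1}\hat p(a).$$
The vector $x(a)$ is our current estimate of the coordinates of $a$ in the basis. Each coordinate $x_j$ is an exclusive-or of some of the $h_i$. The *predicted section* at a context $c$ is
$$\hat\sigma_c(a)=\sum_{j=1}^t x_j(a)\,\sigma_c(b_j). \tag{1}$$
The basis supports two operations.

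*The `correct` operation.* The call `correct`$(a)$ computes $p(a)$ with $t$ membership queries. If $h_i(a)\neq\sigma_{c_i}(a)$ for some $i$, it gives $a$ to one such $\Lambda_i$, runs that instance to its next hypothesis, and *succeeds*. Otherwise it changes nothing and *fails*.

*The `extend` operation.* The call `extend`$(c,a)$ is allowed when `correct`$(a)$ has just failed and $\sigma_c(a)\ne\hat\sigma_c(a)$. It appends $c$ and $a$ to the basis and starts an instance of $\Lambda$ on $\sigma_c$.

An *update* is a successful `correct` or an `extend`. After an update, we call `correct` on the basis characters until it fails on all of them. These checks need no new queries, since $p(b_j)$ is the $j$-th column of $B$. Whenever a model is built, we therefore have
$$x(b_j)=\mathbf e_j\qquad(1\le j\le t), \tag{2}$$
where $\mathbf e_j$ is the $j$-th unit vector.

**Lemma 2.** *The matrix $B$ stays invertible, and $t\le r$ at all times. A run contains at most $rE_\Lambda$ updates, and the instances of $\Lambda$ ask at most $rM_\Lambda$ membership queries in total.*

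*Proof.* Consider a call `extend`$(c,a)$, and let $y$ be the row vector $(\sigma_c(b_j))_j$. Since `correct`$(a)$ failed, $p(a)=\hat p(a)$. Hence
$$\det\begin{pmatrix}B&p(a)\\ y&\sigma_c(a)\end{pmatrix}
=\det B\cdot\big(\sigma_c(a)-yB^{-1}p(a)\big)
=\det B\cdot\big(\sigma_c(a)-\hat\sigma_c(a)\big)\ne0 .$$
For $t=0$, this says that the new matrix is $(1)$. Invertibility implies that $\sigma_{c_1},\dots,\sigma_{c_t}$ are linearly independent, so $t\le r$.

The target of each instance is fixed, and all answers it receives are truthful. So it asks at most $M_\Lambda$ membership queries. It accounts for one `extend` and at most $E_\Lambda-1$ successful calls of `correct`. ∎

### 3.3 Building a Model

We run $K$ over the alphabet $\Sigma\cup\Gamma$ and pass its membership queries to the teacher. Suppose that it proposes $G:(\Sigma\cup\Gamma)^*\to\mathbb F_2$.

For a word $w$, let $I$ be the set of positions that hold characters rather than markers. For a map $J:I\to\{1,\dots,t\}$, let $w^J$ be the word obtained by writing $b_{J(i)}$ at each position $i\in I$. The *lifted model* is
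$$\hat G(w)=\sum_{J}G(w^J)\prod_{i\in I}x_{J(i)}(w_i). \tag{3}$$
If $G$ is given by an unambiguous machine, then $\hat G$ has a simple description. Replace each label $b_j$ by the predicate $x_j$, and accept when the number of accepting runs is odd. Section 5 explains how to evaluate this efficiently.

**Lemma 3.** *The model $\hat G$ agrees with $G$ on $(\Sigma\cup\Gamma)^*$. For every context $c$ and character $a$,*
$$\hat G(c[a])=\sum_{j=1}^t x_j(a)\,\hat G(c[b_j]). \tag{4}$$

*Proof.* If $w\in(\Sigma\cup\Gamma)^*$, then by (2) exactly one product in (3) is nonzero, namely the one with $w^J=w$. For (4), group the terms of (3) by the value of $J$ at the hole. This gives $\hat G(c[a])=\sum_jx_j(a)s_j$, with coefficients $s_j$ that do not depend on $a$. Taking $a=b_j$ and using (2) shows that $s_j=\hat G(c[b_j])$. ∎

### 3.4 Processing Counterexamples

Let $w$ be a counterexample to $\hat G$. We try to move it into the alphabet of $K$, one position at a time. While $w=c[a]$ for some $a\in\mathfrak D\setminus\Sigma$, we query $\mathcal O(c[b_j])$ for all $j$ and compute $\hat\sigma_c(a)$. The value $\sigma_c(a)=1+\hat G(w)$ is already known. There are two cases.

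*Case 1. The prediction is wrong.* If $\sigma_c(a)\neq\hat\sigma_c(a)$, we call `correct`$(a)$. If that fails, we call `extend`$(c,a)$ and restart $K$ on the enlarged alphabet. Either way an update has occurred, and processing ends.

*Case 2. The prediction is right.* If $\sigma_c(a)=\hat\sigma_c(a)$, then adding (1) and (4) gives
$$1=L(c[a])+\hat G(c[a])=\sum_{j=1}^t x_j(a)\big(L(c[b_j])+\hat G(c[b_j])\big).$$
So some $c[b_j]$ is a counterexample too. We find one by evaluating $\hat G$, and continue with it in place of $w$.

If Case 1 never occurs, we reach a counterexample in $(\Sigma\cup\Gamma)^*$ after at most $|w|$ steps. By Lemma 3 it is a counterexample to $G$, and we give it to $K$.

## 4 Correctness and Optimality of LIFT

The main theorem makes no assumption on how $L$, $K$ or $\Lambda$ is represented.

**Theorem 1.** *Let $L$ have alphabet rank $r$. Suppose that $\Lambda$ learns each section of $L$ with $M_\Lambda$ membership and $E_\Lambda$ equivalence queries. Suppose that $K$ learns each restriction $L_\Sigma$ with $|\Sigma|\le r$ with $M_K$ membership and $E_K$ equivalence queries, given counterexamples of length at most $m$. Then LIFT learns $L$ with at most*
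$$E=rE_\Lambda+(r+1)E_K$$
*equivalence queries and at most*
$$rM_\Lambda+(r+1)M_K+r(m+1)E$$
*membership queries. If the teacher returns shortest counterexamples, then $K$ receives shortest counterexamples.*

*Proof.* By Lemma 2 the basis is extended at most $r$ times, so $K$ is started at most $r+1$ times. Within one run of $K$ the alphabet $\Sigma$ is fixed, and all answers are truthful for $L_\Sigma$. Processing preserves the length of a counterexample. Each run of $K$ therefore asks at most $M_K$ membership queries and receives at most $E_K-1$ counterexamples.

Every counterexample from the teacher causes an update or yields a counterexample for $K$. So there are at most $rE_\Lambda+(r+1)(E_K-1)<E$ of them, and some equivalence query among the first $E$ is accepted.

Processing one counterexample costs at most $r$ membership queries per position, and at most $r$ more for `correct`. If `extend` is called, these queries have already supplied the new entries of $B$. Adding the queries of the two learners gives the stated bound.

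Finally, every counterexample to $G$ is a counterexample to $\hat G$, by Lemma 3. If the teacher's word is shortest for $\hat G$, then the word of the same length given to $K$ is shortest for $G$. ∎

*Can the predicates share their cost?* The next theorem shows that the factor $r$ in front of the cost of $\Lambda$ is needed for every class of predicates. A *strategy* is a deterministic learner that need not be computable and whose hypotheses are predicates of $\mathcal A$.

**Theorem 2.** *Let $\mathcal C$ be a set of predicates that no strategy learns with $\mu$ membership queries and $\nu$ counterexamples. Consider a learner for the languages $P(\varphi_1,\dots,\varphi_\ell)$ with $\varphi_i\in\mathcal C$, such that every section of each of its hypotheses is a predicate of $\mathcal A$. If it asks at most $X$ membership queries and receives at most $Y$ counterexamples, then*
$$\Big\lfloor \frac X{\mu+1}\Big\rfloor+\Big\lfloor \frac Y{\nu+1}\Big\rfloor\ \ge\ \ell .$$

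*Proof.* For nonempty $V\subseteq\mathcal C$, call $(V,\mu',\nu')$ *hard* if no strategy learns $V$ with $\mu'$ membership queries and $\nu'$ counterexamples. A hard triple has three properties.

1. $V$ contains two inequivalent predicates.
2. If $\mu'>0$, every membership query has an answer for which $(V',\mu'-1,\nu')$ is hard, where $V'$ is the part of $V$ consistent with the answer.
3. If $\nu'>0$, every hypothesis has a counterexample for which $(V',\mu',\nu'-1)$ is hard.

The first holds because a single candidate can simply be submitted. If the second or third failed, a strategy could ask that query and then finish within its budget.

The teacher keeps a hard triple for each *open* index $i$. Initially all indices are open, with triple $(\mathcal C,\mu,\nu)$. It treats a membership query on a word of open length $i$ as a query to $\varphi_i$ on the last character. It answers by property 2 if the membership budget of $i$ is positive. Otherwise it fixes any $\varphi_i\in V$, answers accordingly, and closes $i$. All other membership queries have determined answers.

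On a hypothesis $H$, the teacher picks an open $i$ and a word $u$ of length $i-1$, and considers the predicate $h(a)=H(ua)$. If the counterexample budget of $i$ is positive, it returns $ua$ with $a$ given by property 3. Otherwise it uses property 1 to fix $\varphi_i\in V$ different from $h$, returns a word $ua$ on which they differ, and closes $i$.

The answers are always consistent with some target, and no hypothesis is accepted while an index is open. Closing an index takes $\mu+1$ membership queries or $\nu+1$ counterexamples charged to that index alone. The inequality follows. ∎

These languages have rank at most $\ell+1$, and their restrictions are determined by $\ell|\Sigma|$ membership queries. Taking $\mu=X$ shows that if $E_\Lambda$ is optimal for $\mathcal C$ within this membership budget, then $\ell(E_\Lambda-1)$ counterexamples are necessary.

*Must the machine learner be restarted?* In general its cost must indeed be paid $r$ times, even when the sections are trivial.

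**Theorem 3.** *Let $\mathfrak D$ be infinite, and let $r,k,N\ge1$ with $k<2^N$. There is a class of languages of alphabet rank $r$ that admits learners with*
$$M_\Lambda=0,\qquad E_\Lambda=2,\qquad M_K\le r^2+rkN,\qquad E_K=k+1,$$
*and has the following property. Every learner for the class that asks at most $2^N-k$ queries in total receives at least $rk=r(E_K-1)$ counterexamples on some target, whatever hypotheses it uses.*

*Proof.* Let $\Gamma=\{0,1,\#\}$. A target is specified by distinct characters $d_1,\dots,d_r$ and sets $S_1,\dots,S_r\subseteq\{0,1\}^N$ of size $k$. Let $z_j$ be the string of length $(j-1)kN$ that lists $S_1,\dots,S_{j-1}$, each in lexicographic order. For each $j$, the language contains the words
$$d_j\#^j,\qquad d_j\#^j0s\ \ (s\in S_j),\qquad d_j\#^j1^i\ \ (\text{bit $i$ of $z_j$ is }1).$$

The nonempty sections are exactly the singletons $\{d_j\}$. So the rank is $r$, and a section is learned from at most one counterexample to the empty hypothesis.

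Given $\Sigma$ with $|\Sigma|\le r$, the learner $K$ queries $b\#^j$ for all $b\in\Sigma$ and $j\le r$. This identifies the $d_j$ that lie in $\Sigma$. If there are none, the restriction is empty. Otherwise $K$ reads $z_j$ for the largest such $j$, and then knows all of $L_\Sigma$ except $S_j$. It obtains $S_j$ from $k$ counterexamples by repeatedly submitting the set of words known to be accepted.

For the lower bound, the teacher works in phases $j=1,\dots,r$. At the start of phase $j$ it chooses a new character $d_j$ that has occurred in no membership query or counterexample, and sets $S_j=\emptyset$. The earlier sets are complete, so $z_j$ is fixed. Membership queries are answered from the language built so far.

Given a hypothesis $H$, the teacher picks $s\in\{0,1\}^N$ such that $w=d_j\#^j0s$ has not yet been queried or returned. If $H$ accepts $w$, it returns $w$ as a negative counterexample. Otherwise it adds $s$ to $S_j$ and returns $w$ as a positive one. The phase ends when $|S_j|=k$.

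Each query uses up at most one string $s$. During the first $2^N-k$ queries, at least $k$ strings therefore remain unused. So the current $S_j$ can be completed, and the later phases added with fresh characters, consistently with every answer. Thus the learner's query bound applies to this run, and no hypothesis is accepted before $rk$ positive counterexamples have been given. ∎

## 5 Learnable Symbolic Machines

Apart from running the two learners, LIFT only inverts small matrices and evaluates hypotheses. Call the hypotheses of $K$ *summable* if (3) can be computed in polynomial time from $G$, $w$ and the vectors $x(w_i)$.

Unambiguous context-free grammars are summable. Put the grammar in Chomsky normal form, and treat the empty word separately. If $w_i$ is a character, let $F_A(i,i)=\sum_{A\to b_j}x_j(w_i)$. If $w_i$ is a marker, let $F_A(i,i)=1$ exactly when $A\to w_i$ is a rule. For $i<k$, let
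$$F_A(i,k)=\sum_{A\to A'A''}\ \sum_{i\le l<k}F_{A'}(i,l)\,F_{A''}(l+1,k).$$
By induction on $k-i$, this sums the products in (3) over all substitutions into $w_i\cdots w_k$ and all their parse trees with root $A$. At the start symbol and the whole word, it equals $\hat G(w)$.

DFAs, deterministic tree automata and deterministic pushdown automata all convert to unambiguous grammars in polynomial time, so they are summable as well.

**Corollary 1.** *Consider a kind of unambiguous machine that is learnable over finite alphabets, with summable hypotheses, in time polynomial in the sizes of the machine, the alphabet and the counterexamples. Its symbolic version is learnable in polynomial time, with hypotheses that can be evaluated in polynomial time, in each of the following cases.*

1. *The predicates of $\mathcal A$ can be learned and evaluated in polynomial time, and a union of pairwise disjoint predicates has size polynomial in their total size.*
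2. *Characters are binary strings and guards are DFAs, or characters are bit-vectors and guards are OBDDs in a known variable order.*

*The same holds if both the given learner and the resulting learner receive shortest counterexamples.*

*Proof.* By Lemma 1, $r$ is at most the number of guards. Hence every restriction used by LIFT has a machine of polynomial size. Every character that we add to the basis or give to $\Lambda$ as a counterexample comes from a counterexample of the teacher. By Theorem 1 and summability, it remains to learn the sections in polynomial time.

In the first case, sections have polynomial size by Lemma 1.

In the second case, a section is a sum of guards. An OBDD of size $s$ on $N$ variables is a DFA with $O(Ns)$ states. Placing DFAs side by side gives an $\mathbb F_2$-weighted automaton for their sum. Beimel et al. [4] learn any function computed by such an automaton in time polynomial in its number of states and the counterexample length, using weighted automata as hypotheses. We take their algorithm as $\Lambda$, which is allowed because Theorem 1 places no condition on the form of the $h_i$. For bit-vectors, its queries of the wrong length are answered with $0$. ∎

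The condition on unions in the first case is the one under which $MAT^*$ is shown to be efficient [3, Corollary 1]. Corollary 1 shows that it suffices far beyond finite automata. We give two instances.

*Tree automata.* Deterministic bottom-up automata over trees of bounded arity are learnable in polynomial time [17,7]. Write trees as bracketed words. Substituting characters preserves the shape of a tree, so every counterexample passed to $K$ is a tree. Hence deterministic symbolic tree automata of bounded arity are learnable in polynomial time in both cases of the corollary.

*One-counter automata.* Mathew, Penelle and Sreejith [15, Theorem 1] learn deterministic one-counter automata in polynomial time from membership queries and shortest counterexamples. Hence their symbolic versions are learnable in polynomial time from the same kind of teacher, in both cases of the corollary. These languages can have infinitely many residuals and have no canonical minimal machine, so the per-transition scheme of $MAT^*$ does not directly apply.

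*The role of ambiguity.* Suppose that every word matches at most $p$ templates. Then every character satisfies at most $p$ members of the set $\Phi_c$ from Lemma 1. A nonempty set has an odd number of nonempty subsets, so
$$\sigma_c=\sum_{S\subseteq\Phi_c,\ 1\le|S|\le p}\ \prod_{\varphi\in S}\varphi .$$
For fixed $p$, the rank is polynomial, and a product of at most $p$ DFA guards is a DFA of polynomial size. The second case of Corollary 1 therefore extends to any fixed degree of ambiguity.

It does not extend to unbounded ambiguity. Nondeterministic automata that accept only one-character words are trivial to learn over a finite alphabet. With DFA guards, however, they express arbitrary finite unions of DFAs. These cannot be predicted in polynomial time with membership queries if inverting RSA is hard [2].

## 6 Symbolic Finite Automata

For s-FAs we can improve on the black-box bound by combining the character basis with a classification tree [14]. Nothing is restarted, and every hypothesis is deterministic and complete by construction.

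**Theorem 4.** *Let $L$ have alphabet rank $r$ and a minimal s-FA $\mathcal M$ with $n$ states, and let the hypotheses of $\Lambda$ be predicates of $\mathcal A$. Then an $n$-state s-FA for $L$ can be learned, using only s-FA hypotheses, with at most*
$$n+rE_\Lambda$$
*equivalence queries and at most*
$$rM_\Lambda+(r+1)n^2+(n+rE_\Lambda)(r+\lceil\log_2m\rceil)$$
*membership queries.*

*Proof.* We keep a character basis and a binary tree. Inner nodes are labeled by suffixes and leaves by access strings. To compute $\mathtt{sift}(w)$, start at the root and, at a node labeled $e$, follow the edge labeled $\mathcal O(we)$ until a leaf is reached. Initially the tree is the single leaf $\epsilon$. We maintain $\mathtt{sift}(u)=u$ for every leaf $u$. Distinct leaves are then separated by a suffix, so there are at most $n$ of them.

*The model.* The states of the hypothesis $H$ are the leaves. The initial state is $\epsilon$, and $u$ is final if $\mathcal O(u)=1$. The guard from $u$ to $v$ is
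$$g_{u,v}=\bigwedge_{(e,\beta)}\big[\hat\sigma_{(u,e)}=\beta\big],$$
where $(e,\beta)$ ranges over the node labels and outgoing edge labels on the path to $v$. Each predicted section is an exclusive-or of some of the $h_i$, so $g_{u,v}$ is a predicate. For a fixed $u$, the predicted values at a character select exactly one path. Hence the guards leaving $u$ partition $\mathfrak D$.

*Counterexamples.* Let $w=a_1\cdots a_k$ be a counterexample. Let $u_i$ be the state of $H$ after $i$ characters, and put $\gamma_i=u_ia_{i+1}\cdots a_k$. Then $\mathcal O(\gamma_0)=L(w)$ and $\mathcal O(\gamma_k)=H(w)$, and these values differ. As in [16], binary search finds $i$ with $\mathcal O(\gamma_i)\neq\mathcal O(\gamma_{i+1})$. This gives leaves $u,v$, a character $a$ satisfying $g_{u,v}$, and a suffix $z$ with $\mathcal O(uaz)\ne\mathcal O(vz)$. We take the first of the following steps that applies.

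1. Call `correct`$(a)$, and stop if it succeeds.
2. Query $\mathcal O(uae)$ for each $(e,\beta)$ on the path to $v$. If some answer differs from $\beta=\hat\sigma_{(u,e)}(a)$, call `extend`$((u,e),a)$.
3. Otherwise $\mathtt{sift}(ua)=v$. Replace the leaf $v$ by a node labeled $z$ with leaves $v$ and $ua$, placed according to $\mathcal O(vz)$ and $\mathcal O(uaz)$. This preserves the invariant.

*Query counts.* Steps 1 and 2 are updates, so together they apply at most $rE_\Lambda$ times by Lemma 2. Step 3 applies at most $n-1$ times. Counting the accepted query gives $n+rE_\Lambda$. The accepted automaton has at most $n$ states, so it is minimal.

The instances of $\Lambda$ ask at most $rM_\Lambda$ membership queries. Each counterexample costs at most $\lceil\log_2m\rceil+r$ queries before step 2. Step 2 is reached at most $r+n-1$ times and costs at most $n-1$ queries each time. The models need the values $\mathcal O(u)$ and $\mathcal O(ub_je)$, which we cache. No access string, basis character or suffix is ever discarded, so there are at most $n+rn(n-1)$ such values. Finally,
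$$(r+n-1)(n-1)+n+rn(n-1)\le(r+1)n^2 .\qquad∎$$

*Comparison with $MAT^*$.* By Lemma 1, we may take $M_\Lambda$ and $E_\Lambda$ to be the costs of $\Lambda$ at size $\mathcal B(\mathcal M)$. With these parameters, Theorem 1 of [3] gives $O(n|\Delta|E_\Lambda)$ equivalence queries and $O(n^2|\Delta|(M_\Lambda+E_\Lambda\log m))$ membership queries. Its authors expect about $|\Delta|E_\Lambda+n$ equivalence queries in practice. Theorem 4 proves this estimate in the worst case, with $|\Delta|$ replaced by $r\le|\Delta|\le n^2$. The rank can be much smaller than $|\Delta|$. For instance, the nested benchmarks of [3, Section 6.3] all have rank 1.

*Example 2.* Let $\varphi_1,\dots,\varphi_\ell$ be predicates that take all $2^\ell$ combinations of truth values. Consider the checksum language of words $a_k\cdots a_1$ with $\sum_{i\le\min(k,\ell)}\varphi_i(a_i)=1$. It is accepted by an s-FA with states $y=(y_1,\dots,y_\ell)\in\mathbb F_2^\ell$, initial state $0$, and final states those with $y_1=1$. On a character $a$ it sets $y_i'=y_{i+1}+\varphi_i(a)$, where $y_{\ell+1}=0$.

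Two states that differ in coordinate $i$ are separated by any suffix of length $i-1$, and every state reaches every state in one step. So the minimal s-FA has $4^\ell$ transitions and $2^\ell$ distinct guards, and $MAT^*$ runs at least $4^\ell$ instances of $\Lambda$. Every section is a constant, some $\varphi_i$ or some $\neg\varphi_i$. Our algorithm therefore runs at most $\ell+1$ instances.

*Size of the guards.* The guards above are built from the $h_i$ by $O((r+1)n^2)$ Boolean operations, which may be costly in some representations. $MAT^*$ submits only guards produced by $\Lambda$. We can do the same, using satisfiability checks that return witnesses.

**Proposition 1.** *In Theorem 4, every submitted guard can be made a hypothesis of $\Lambda$ for a target of size at most $\mathcal B(\mathcal M)$. The bound on equivalence queries is unchanged. The additional membership queries number $O(n^3(M'+E'))$, where $M'$ and $E'$ bound the queries of $\Lambda$ on targets of size at most $\mathcal B(\mathcal M)$.*

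*Proof.* For each pair of leaves $(u,v)$, run an auxiliary instance of $\Lambda$ on $\{a\mid\mathtt{sift}(ua)=v\}$, answering its queries by sifting. This target is a union of guards that leave one state of $\mathcal M$. When $v$ is split, restart the instances whose second component is $v$, and start those that involve the new leaf. There are $O(n^2)$ starts in total.

Before each equivalence query, look for a pair $(u,v)$ and a character $a$ on which the auxiliary hypothesis differs from $g_{u,v}$. If there is one, compute $\mathtt{sift}(ua)$. If the auxiliary hypothesis is wrong on $a$, give it this counterexample. Otherwise $g_{u,v}$ is wrong on $a$, so $H$ sends $u$ on $a$ to a leaf $v'\ne\mathtt{sift}(ua)$. Then step 1 or step 2, applied to $(u,a,v')$, makes an update. When no difference remains, submit the auxiliary hypotheses in place of the equivalent guards $g_{u,v}$.

The updates are bounded by Lemma 2, and their queries are already counted in Theorem 4. Sifting is needed $O(n^2(M'+E'))+rE'$ times, at a cost below $n$ each. Since $r\le n^2$, the bound follows. ∎

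## 7 Related Work

*Learning symbolic automata.* The closest work is $MAT^*$ [3]. We take from it the idea of suspending instances of a predicate learner, and the division of counterexamples into wrong guards and missing states. The classification tree and the binary search in Section 6 are due to Kearns and Vazirani [14] and to Rivest and Schapire [16]. Drews and D'Antoni [8] generalize sampled characters to partitions. Irie, Waga and Suenaga [12] extend that method to Mealy automata and obtain an equivalence-query bound linear in the number of states. In both, the predicate learner asks no membership queries. Chubachi et al. [6] treat residual automata, which can have unbounded ambiguity and are not covered by Corollary 1. Suzuki et al. [18] combine guard learners with linear algebra on the state space to learn symbolic weighted automata. Each of these algorithms is specific to its machine model.

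*Reducing to a finite alphabet.* Howar, Steffen and Merten [10] refine a global partition of the alphabet by replacing the characters of a counterexample with representatives. Section 3.4 is a linear version of that procedure, and Example 1 shows that the saving can be exponential. State-local abstractions [13] avoid the global partition by working inside the automaton learner. Fisman, Frenkel and Zilles [9] reduce passive inference of s-FAs to inference of DFAs under conditions on the algebra. Huang and Peleska [11] run a finite-state learner on representative inputs when a partition refining the guards is known in advance. LIFT needs no such knowledge.

*Learning by rank.* Growing an invertible submatrix from counterexamples is the standard method for learning weighted automata [5,4]. There the matrix pairs prefixes with suffixes, and its rank counts states. Our matrix pairs two-sided contexts with single characters. Its rank stays finite for infinite-state languages, which is what allows the machine to be left to a separate learner.
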